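\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\cM{\mathcal M}\def\cT{\mathcal T}\def\cF{\mathcal F}\def\cZ{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A dimension-free $1/k^2$ rate for accelerated preconditioned ADMM with arbitrary convex objectives and Gaussian linear data}
\author{Claude}
\date{Autonomous unpublished manuscript}

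\begin{document}
\maketitle

\begin{abstract}
The accelerated preconditioned alternating direction method of multipliers (pADMM) of Sun, Yuan, Zhang, and Zhao reduces the Karush--Kuhn--Tucker (KKT) residual of a linearly constrained convex program at the rate $o(1/k)$. We show that the exponent doubles when the linear data are random. Let the objective be an arbitrary proper closed convex two-block function of $n$ variables plus a Gaussian linear term, and let there be proportionally many Gaussian equality constraints. With high probability, if there is a KKT point of norm $O(\sqrt n)$, then the method with momentum parameter $\alpha>4$, run without restarts, has relative KKT residual and objective gap $O(k^{-2}+\varepsilon_n k^{-1})$, where $\varepsilon_n=(\log n/n)^{1/4}$. The constant depends neither on the dimension nor on the objective. No smoothness, strong convexity, polyhedrality, or planted solution is assumed. The proof establishes a dimension-free H\"older error bound with exponent $1/2$, common to all convex objectives. Its main ingredient is a new rigidity inequality for proximal mappings in Gaussian space.
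\end{abstract}

\section{Introduction}
Let $f_1:\R^{n_1}\to(-\infty,+\infty]$ and $f_2:\R^{n_2}\to(-\infty,+\infty]$ be proper closed convex functions, and put $n=n_1+n_2$. This paper concerns the speed at which an accelerated alternating direction method of multipliers (ADMM) with semi-proximal terms solves
\begin{equation}\label{primal}
\min_{y,z}\ f_1(y)+f_2(z)+\ip{a}{(y,z)}\quad\text{subject to}\quad B_1y+B_2z=c,
\end{equation}
where $a\in\R^n$, $c\in\R^m$, and $B=[B_1,B_2]\in\R^{m\times n}$. Write $\xi=(y,z)$, $f(\xi)=f_1(y)+f_2(z)$, and $w=(\xi,x)$, where $x\in\R^m$ is the multiplier. The Karush--Kuhn--Tucker (KKT) points are the zeros of the operator $\cT$ below, and accuracy is measured by $\eta$:
\begin{equation}\label{def:T}
\cT w=\big(\partial f(\xi)+a+B^*x,\ c-B\xi\big),\qquad \eta(w)=n^{-1/2}\dist(0,\cT w).
\end{equation}
For a matrix, $\|\cdot\|$ is the operator norm. For a matrix or tensor, $\|\cdot\|_F$ is the Euclidean norm of its entries. For $\cM\succeq0$ we put $\|w\|_\cM=\ip{w}{\cM w}^{1/2}$. Let
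\[
L_\sigma(y,z;x)=f(\xi)+\ip a\xi+\ip{x}{B\xi-c}+\tfrac\sigma2\|B\xi-c\|^2 .
\]
Sun, Yuan, Zhang, and Zhao \cite{SYZZ} identified the preconditioned ADMM (pADMM) of \cite{FPST,XCL} with a degenerate proximal point method (dPPM) \cite{BCLN}, and used this to derive Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{The accelerated pADMM of \cite{SYZZ} for problem \eqref{primal}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $w^0=\hat w^0$, $\sigma>0$, $\rho\in(0,2]$, $\alpha\ge2$, and $\cT_i\succeq0$ with $\sigma B_i^*B_i+\cT_i\succ0$ for $i=1,2$. Repeat for $k=0,1,\dots$
\STATE Step 1. $\bar z^k=\argmin_z\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|^2_{\cT_2}\}$.
\STATE Step 2. $\bar x^k=x^k+\sigma(B_1y^k+B_2\bar z^k-c)$.
\STATE Step 3. $\bar y^k=\argmin_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|^2_{\cT_1}\}$.
\STATE Step 4. $\hat w^{k+1}=(1-\rho)w^k+\rho\bar w^k$.
\STATE Step 5. $w^{k+1}=w^k+\frac{\alpha}{2(k+\alpha)}(\hat w^{k+1}-w^k)+\frac{k}{k+\alpha}(\hat w^{k+1}-\hat w^k)$.
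\end{algorithmic}
\end{algorithm}

For $\alpha=2$, Step 5 is Halpern's iteration \cite{Halpern,Lieder}, and the KKT residual and objective gap are $O(1/k)$. For $\alpha>2$, it is the fast Krasnosel'ski\u{\i}--Mann (KM) iteration \cite{BN,BCF}, and both are $o(1/k)$ \cite[Theorem 3.7]{SYZZ}. The classical ADMM is provably slower in the worst case \cite{CSYZZ}. On the other hand, the exponent one cannot be improved uniformly in the dimension, either by fixed-point methods \cite{PR} or by first-order methods for linearly constrained problems \cite{OX}. Worst-case theory therefore cannot say how much is hidden in the symbol $o(1/k)$, or whether anything is gained at a finite $k$ by taking $\alpha$ large, as most of the experiments in \cite{SYZZ} do.

Two approaches lead to faster rates. The first imposes structure on the objective. Strong convexity allows an ergodic $O(1/k^2)$ rate \cite{Xu}. An error bound gives linear convergence, for instance for piecewise linear-quadratic problems \cite{HSZ}, for restarted methods in linear programming \cite{AHLL}, and locally for suitable strictly complementary conic programs \cite{DLY}. H\"older-type conditions have been used for Nesterov's method \cite{ADR} and for Halpern's iteration with and without restarts \cite{PR,BGBS}. In these results the decisive constant is a condition number of the instance, which can be arbitrarily bad.

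The second approach makes the data random. Average-case rates are known for quadratic objectives \cite{PS,PMPP}. Dimension-free linear rates are known for constrained least squares when there are enough measurements to recover a planted signal \cite{ORS}. The closest work in spirit is that of Xiong \cite{Xiong}. For Todd's Gaussian linear programs with a planted solution \cite{Todd}, he proved that the restarted primal-dual hybrid gradient method finds the optimal basis in $\widetilde O(n^{2.5})$ iterations. Each of these analyses relies on a particular objective or a planted solution. We use neither, and randomize only the linear data.

\begin{assumption}\label{ass}
The functions $f_1,f_2$ are deterministic, $n\ge2$, and $\theta n\le m\le n$ for a fixed $\theta>0$. The entries of $\sqrt nB$, $a$, and $c$ are independent standard Gaussian variables.
\end{assumption}

Under Assumption \ref{ass}, $\|a\|$ and $\|c\|$ are of order $\sqrt n$, so $\eta$ is a relative residual. Put $\varepsilon_n=(\log n/n)^{1/4}$. Our contributions are the following.
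\begin{enumerate}
\item With high probability, if \eqref{primal} has a KKT point of norm at most $L\sqrt n$, then Algorithm \ref{alg} with $\alpha>4$ satisfies
\[
\eta(\bar w^k)\le C\Big(\frac1{(k+1)^2}+\frac{\varepsilon_n}{k+1}\Big)\qquad\forall k\ge0,
\]
with $C$ independent of $n$, $f_1$, and $f_2$ (Theorem \ref{thm:main}). Thus any tolerance $\varepsilon\ge\sqrt{\log n/n}$ is reached in $O(\varepsilon^{-1/2})$ iterations instead of $O(\varepsilon^{-1})$. The algorithm is unchanged, and it is not restarted.
\item With high probability, every such KKT point $w^*$ satisfies $n^{-1/2}\|w-w^*\|\le C(\sqrt{\eta(w)}+\varepsilon_n)$ whenever $\eta(w)$ is below a constant (Corollary \ref{cor:EB}). This error bound is a property of the problem and is available to other algorithms.
\item The exponent comes from an inequality valid for every proximal mapping in every dimension (Theorem \ref{thm:rigid}). Between Gaussian points at distance $\tau\sqrt n$, the mean slack in the firm nonexpansiveness inequality is at least of order $\tau^3n$, unless the mapping is close to a projection onto an affine subspace.
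\end{enumerate}

Section \ref{sec:dppm} analyzes the accelerated dPPM under an error bound. Section \ref{sec:rigid} proves the rigidity inequality, and Section \ref{sec:EB} derives the error bound from it. Section \ref{sec:padmm} applies these results to the accelerated pADMM, and Section \ref{sec:concl} concludes.

\section{The accelerated dPPM under an error bound}\label{sec:dppm}
In this section $\cM\succeq0$ is arbitrary and $|\cdot|=\|\cdot\|_\cM$. Let $\cF$ satisfy $|\cF w-\cF w'|\le|w-w'|$ for all $w,w'$, and let $\cF w^*=w^*$. We study
\begin{equation}\label{fkm}
w^{k+1}=w^k+\frac{\alpha}{2(k+\alpha)}(\cF w^k-w^k)+\frac k{k+\alpha}(\cF w^k-\cF w^{k-1}).
\end{equation}
Terms with index $-1$ always carry the factor $k=0$ and are omitted. Put
\[
\nu=\alpha/2-1,\qquad \beta=\alpha-1=2\nu+1,\qquad r^k=w^k-\cF w^k .
\]

\subsection{A moving anchor}
We first write \eqref{fkm} as a Halpern iteration anchored at a running average. Related connections between momentum and anchoring appear in \cite{BCF,YZ}.

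\begin{lemma}\label{lem:anchor}
Let $\alpha\ge2$, and define $v^k$ by $(\nu+1)v^k=(k+\nu+1)w^k-k\cF w^{k-1}$. Then $v^0=w^0$ and
\begin{equation}\label{anchor}
w^{k+1}=\frac{(\nu+1)v^k+(k+\nu+1)\cF w^k}{k+\alpha},\qquad
v^{k+1}=\frac{(k+1)v^k+\nu w^{k+1}}{k+\nu+1}.
\end{equation}
In particular, $|w^k-w^*|\le|w^0-w^*|$ for all $k$.
\end{lemma}
\begin{proof}
Multiplying \eqref{fkm} by $k+\alpha$ gives
\begin{equation}\label{fkm2}
(k+\alpha)w^{k+1}=(k+\nu+1)(w^k+\cF w^k)-k\cF w^{k-1},
\end{equation}
which is the first identity. For the second, eliminate $\cF w^k$ between the first identity and the definition of $v^{k+1}$, and use $(k+\nu+2)(k+\nu+1)-(k+1)(k+\alpha)=\nu(\nu+1)$. Both updates are convex combinations, so the last claim follows by induction on $\max\{|w^k-w^*|,|v^k-w^*|\}$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\alpha\ge2$ and $s^k=(\nu+1)(v^k-w^*)+\nu(w^k-w^*)$. There are numbers $E_k\ge0$ with $E_0=|s^0|$ such that
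\begin{equation}\label{energy}
(k+\beta)|r^k|\le E_k+|s^k|,\qquad E_{k+1}\le\frac{(k+\nu+1)E_k+\nu|s^k|}{k+\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $w^*=0$. Then $s^k=(k+\beta)w^k-k\cF w^{k-1}$, and \eqref{fkm2} gives $s^{k+1}=s^k-\nu r^k$. Put
\[
\mu_k=|w^k|^2-|\cF w^k|^2\ge0,\qquad E_k^2=|s^k-kr^{k-1}|^2+\beta k\mu_{k-1}.
\]
For any vectors $p,q$,
\[
|(k+\beta)p-kq|^2=k(k+\beta)|p-q|^2+\beta\big((k+\beta)|p|^2-k|q|^2\big).
\]
Apply this to $(w^k,w^{k-1})$ and to $(\cF w^k,\cF w^{k-1})$, subtract, and use nonexpansiveness. The result is
\begin{equation}\label{energy2}
|s^k-(k+\beta)r^k|^2+\beta(k+\beta)\mu_k\le E_k^2,
\end{equation}
which implies the first inequality. With $\lambda=(k+\nu+1)/(k+\beta)\in(0,1]$ we have
\[
s^{k+1}-(k+1)r^k=\lambda\big(s^k-(k+\beta)r^k\big)+(1-\lambda)s^k,\qquad k+1\le\lambda^2(k+\beta).
\]
The triangle inequality and \eqref{energy2} give $E_{k+1}\le\lambda E_k+(1-\lambda)|s^k|$.
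\end{proof}

\subsection{The convergence rate}
\begin{theorem}\label{thm:fkm}
Let $\alpha>4$. Suppose that $K,\delta\ge0$ and $|w^k-w^*|\le\sqrt{K|r^k|}+\delta$ for all $k$. Then
\[
|r^k|\le\frac{C_\alpha^2K}{(k+1)^2}+\frac{2C_\alpha\delta}{k+1}\quad\forall k\ge0,
\qquad\text{where}\quad C_\alpha=\frac{2(\nu+2)\beta\nu^2}{(\nu-1)^2}.
\]
\end{theorem}
\begin{proof}
Since $\nu>1$, we may put $\vartheta=\nu/(\nu-1)$. Fix $N$ and let $D=\max_{k\le N}(k+1)|w^k-w^*|$. By \eqref{anchor} and induction, $|v^k-w^*|\le\vartheta D/(k+1)$ for $k\le N$, because
\[
\frac{\vartheta+\nu/(k+2)}{k+\nu+1}=\frac{\vartheta}{k+2}.
\]
Hence $|s^k|\le D'/(k+\nu+2)$ for $k\le N$, where $D'=(\nu+2)\beta\vartheta D$. By \eqref{energy} and a second induction, $E_k\le\vartheta D'/(k+\nu+1)$ for $k\le N$, because
\[
\frac{\vartheta+\nu/(k+\nu+2)}{k+\beta}=\frac{\vartheta}{k+\nu+2}.
\]
It follows that $|r^k|\le C_\alpha D/(k+1)^2$ for $k\le N$. The hypothesis now gives $D\le\sqrt{C_\alpha KD}+(N+1)\delta$, so $D\le C_\alpha K+2(N+1)\delta$. Insert this in the bound for $|r^N|$.
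\end{proof}

\begin{remark}
Theorem \ref{thm:fkm} has no analogue for $\alpha=2$. In that case $v^k=w^0$, and summing \eqref{anchor} gives $\sum_{j<k}(j+1)r^j=(k+1)(w^0-w^k)$. Since $|r^0|\le|r^k|+2|w^0-w^k|$, a bound $|r^j|\le K'/(j+1)^2$ for all $j\le k$ forces $K'\ge(k+1)|r^0|/(3+2\log k)$.
\end{remark}

\section{A rigidity inequality for proximal mappings}\label{sec:rigid}
Let $G,g$ be independent standard Gaussian vectors in $\R^n$. For a vector-, matrix-, or tensor-valued function $V$, put $\|V\|_2^2=\E\|V(G)\|_F^2$ and $U_rV(u)=\E V(ru+\sqrt{1-r^2}\,g)$. We use the following standard facts \cite[Chapter 1]{Nualart}. If $V=\sum_{l\ge0}V_l$ is the orthogonal Hermite expansion, then
\[
U_rV=\sum_lr^lV_l,\qquad \nabla V_l=(\nabla V)_{l-1},\qquad \|\nabla V_l\|_2^2=l\|V_l\|_2^2 .
\]
Integration by parts and the $L^2$ bound for the Gaussian divergence give
\begin{equation}\label{div}
|\E\ip{\nabla N(G)}{Y(G)}|\le\|N\|_2\|Y\|_{1,2},\qquad \|Y\|_{1,2}^2:=\|Y\|_2^2+\|\nabla Y\|_2^2 .
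\end{equation}

\subsection{Hessians that are close to reflections}
By Liouville's theorem, a smooth Jacobian field of orthogonal matrices is constant. See \cite{FJM} for a quantitative version in fixed dimension. We need a version for Hessians with a constant independent of the dimension. The identity \eqref{christoffel} below is the classical formula for the Christoffel symbols.

\begin{proposition}\label{prop:rigid}
Let $J$ be the Hessian of a smooth function on $\R^n$. Suppose that $\|J\|\le1$ everywhere and that each derivative of $J$ is bounded. Then
\[
\|J-\E J(G)\|_2^2\le6\,\|I-J^2\|_2\,\|\nabla J\|_2 .
\]
\end{proposition}
\begin{proof}
Put $N=I-J^2$, $T_{ijk}=\partial_kJ_{ij}$, and $S=\int_0^1U_rT\,dr=\sum_{l\ge1}\nabla J_l/l$. The tensors $T$ and $S$ are symmetric in all three indices. The Hermite expansion gives
\begin{equation}\label{hermite}
\E\ip TS=\|S\|_{1,2}^2=\|J-\E J(G)\|_2^2\le\|T\|_2^2 .
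\end{equation}
For a matrix $A$, let $A_{(1)},A_{(2)},A_{(3)}$ denote its action on the respective index of a tensor. For $b\in\R^n$, Gaussian integration by parts gives
\[
\sum_ib_i\,U_rT_{ijk}(u)=(1-r^2)^{-1/2}\,\E\big[(J(ru+\sqrt{1-r^2}g)b)_j\,g_k\big].
\]
By Bessel's inequality, this matrix in $(j,k)$ has Frobenius norm at most $(1-r^2)^{-1/2}\|b\|$. Integrate over $r$, let $b$ run through the rows of $A$, and use the symmetry of $S$. We obtain, pointwise,
\begin{equation}\label{flat}
\|A_{(i)}S\|_F\le\tfrac\pi2\|A\|_F,\qquad i=1,2,3 .
\end{equation}

Now $\nabla N=-(J_{(1)}+J_{(2)})T$. Put $Y=(2J_{(1)}-J_{(3)})S$. By symmetry of $T$ and $S$, the number $\ip{T}{J_{(i)}J_{(j)}S}$ is the same for all $i\ne j$. The mixed terms therefore cancel, and $\ip{\nabla N}{Y}=-2\ip{T}{J_{(1)}^2S}$. Equivalently,
\begin{equation}\label{christoffel}
\ip TS=\ip{T}{N_{(1)}S}-\tfrac12\ip{\nabla N}{Y}.
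\end{equation}
The product rule, \eqref{flat} applied to $A=\partial_lJ$ for each $l$, and \eqref{hermite} give
\[
\|Y\|_{1,2}\le3\|S\|_{1,2}+\tfrac{3\pi}2\|T\|_2\le\big(3+\tfrac{3\pi}2\big)\|T\|_2 .
\]
Take expectations in \eqref{christoffel}, and bound its two terms by \eqref{flat} and \eqref{div}. This yields $\E\ip TS\le(\frac{5\pi}4+\frac32)\|N\|_2\|T\|_2$, and $\frac{5\pi}4+\frac32<6$.
\end{proof}

\subsection{The slack in firm nonexpansiveness}
\begin{theorem}\label{thm:rigid}
Let $\Pi$ be the proximal mapping of a proper closed convex function on $\R^n$, and let $\bar P=\E\nabla\Pi(G)$. For $\tau\in(0,1]$, put $\gamma=\sqrt{1-\tau^2}$ and
\begin{equation}\label{def:vq}
G'=\gamma G+\tau g,\qquad v_g=\Pi(G')-\Pi(G),\qquad q_g=G'-G-v_g .
\end{equation}
Then
\[
\E\ip{v_g}{q_g}\ \ge\ \frac{\tau^3}{15}\tr(\bar P-\bar P^2)\ \ge\ \frac{\tau^3}{15}\,\E\ip{\Pi(G)}{G-\Pi(G)} .
\]
\end{theorem}
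\begin{proof}
The mapping $R=2\Pi-I$ is a $1$-Lipschitz gradient field. Let $J^0=\nabla R$, $b_l=\|J^0_l\|_2^2$, and $M(t)=n-\sum_{l\ge0}b_lt^l$. Note that $M(1)\ge0$. For $t\in(0,1)$, the field $J=U_{\sqrt t}J^0$ satisfies the hypotheses of Proposition \ref{prop:rigid}. Since $0\preceq I-J^2\preceq I$ and $lt^l(1-t)\le1-t^l$, we have
\[
\|J-\E J(G)\|_2^2=M(0)-M(t),\qquad \|I-J^2\|_2^2\le\E\tr(I-J^2)=M(t),
\]
\[
\|\nabla J\|_2^2=\sum_llb_lt^l\le\frac{M(t)-M(1)}{1-t}\le\frac{M(t)}{1-t}.
\]
Proposition \ref{prop:rigid} gives $M(0)-M(t)\le6M(t)/\sqrt{1-t}$, and hence $M(t)\ge\sqrt{1-t}\,M(0)/7$.

Next, $4\ip{v_g}{q_g}=\|G'-G\|^2-\|R(G')-R(G)\|^2$ and $b_{l-1}=l\|R_l\|_2^2$. Therefore
\[
4\,\E\ip{v_g}{q_g}=2(1-\gamma)n-2\sum_{l\ge1}\|R_l\|_2^2(1-\gamma^l)=2\int_\gamma^1M(t)\,dt\ge\frac4{21}(1-\gamma)^{3/2}M(0).
\]
As $1-\gamma\ge\tau^2/2$ and $M(0)=4\tr(\bar P-\bar P^2)$, the first inequality follows. The second holds because $\tr\bar P=\E\ip{\Pi(G)}G$ and $\tr\bar P^2=\|\Pi_1\|_2^2\le\|\Pi\|_2^2$.
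\end{proof}

\begin{remark}
The exponent $3$ is sharp. For the projection onto $\R^n_+$ and $\tau=\sin\phi$, the left side equals $n(\sin\phi-\phi\cos\phi)/\pi$, which is asymptotic to $n\tau^3/(3\pi)$. The bound on $M(t)$ is a matrix analogue of the classical lower bound on the Gaussian noise sensitivity of a set; see \cite{KO}.
\end{remark}

\section{An error bound for Gaussian linear data}\label{sec:EB}
Throughout this section, Assumption \ref{ass} holds and $L\ge1$ is fixed. The letters $C$ and $\kappa$ denote positive constants that depend only on $(\theta,L)$ and may change from line to line. The constants $C_1,\kappa_1,\tau_1$ also depend only on $(\theta,L)$. We always take $\tau\in(0,\tau_1]$, with $\tau_1$ sufficiently small. The two-block structure of $f$ is not used in this section.

\begin{theorem}\label{thm:EB}
With probability at least $1-Cn^6e^{-\kappa\tau^4n}$, every KKT point $w^*$ of \eqref{primal} with $\|w^*\|\le L\sqrt n$ has the following property: for all $w$,
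\[
\eta(w)\le\kappa_1\tau^2\quad\Longrightarrow\quad\|w-w^*\|\le C_1\tau\sqrt n .
\]
\end{theorem}

The difficulty is that $w^*$ depends on $B$. We remove this dependence by a Kac--Rice formula, and then apply a Gaussian comparison to the conditioned matrix. This combination was used in \cite{CFM} for a different problem. We need two standard tools.

\begin{lemma}\label{lem:tools}
\textup{(a)} Let $U,V$ be $10$-Lipschitz vector-valued functions of a standard Gaussian vector, and let $b\ge1$. With probability at least $1-Ce^{-\kappa b^2}$,
\[
\big|\|U\|-\|U\|_2\big|\le Cb,\qquad |\ip UV-\E\ip UV|\le Cb\,(\|U\|_2+\|V\|_2+b).
\]
\textup{(b)} Let $S_1,S_2$ be nonempty compact sets, let $\psi$ be continuous, and let $H,g_1,g_2$ have independent standard Gaussian entries. For every $b\in\R$,
\[
\PP\Big(\min_{u\in S_1}\max_{u'\in S_2}\big[\ip{u'}{Hu}+\psi(u,u')\big]<b\Big)
\le2\,\PP\Big(\min_{u\in S_1}\max_{u'\in S_2}\big[\|u'\|\ip{g_1}u+\|u\|\ip{g_2}{u'}+\psi(u,u')\big]\le b\Big).
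\]
\end{lemma}

Part (a) is Gaussian concentration \cite[Theorem 5.6]{BLM} for $\|U\|$ and $\|U\pm V\|$, followed by polarization. Part (b) is Gordon's min-max theorem \cite{Gordon} in the form of \cite[Theorem 3]{TOH}.

\subsection{The distribution of KKT points}
Call $(\xi,p,x)$ a \emph{KKT triple} if $p\in\partial f(\xi)$, $a=-p-B^*x$, and $c=B\xi$. Let $\varphi_d$ be the standard Gaussian density on $\R^d$. For a deterministic triple with $\xi\ne0$ and $x\ne0$, define the tilted law $\QQ=\QQ_{\xi,p,x}$ of $B$ by
\[
\QQ(dB)=Z^{-1}\varphi_{n+m}(p+B^*x,B\xi)\,\PP(dB),
\]
where $Z$ is the normalizing constant. Put
\[
s^2=1+\frac{\|\xi\|^2}n,\qquad t^2=1+\frac{\|x\|^2}n,\qquad \omega=s^2+t^2-1,\qquad \hat\xi=\frac\xi{\|\xi\|},\qquad\hat x=\frac x{\|x\|}.
\]
Write $p=p_0\hat\xi+p_\perp$ with $p_\perp\perp\hat\xi$, and decompose
\begin{equation}\label{blocks}
\sqrt nB=H_0+\zeta\hat x\hat\xi^*+\hat xh_1^*+h_2\hat\xi^*,\qquad H_0\hat\xi=0,\quad H_0^*\hat x=0,\quad h_1\perp\hat\xi,\quad h_2\perp\hat x .
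\end{equation}

\begin{lemma}\label{lem:tilt}
We have
\begin{equation}\label{Z}
Z=(2\pi)^{-\frac{n+m}2}\omega^{-1/2}t^{1-n}s^{1-m}e^{-\Theta/2},\qquad
\Theta=\frac{\|p\|^2}{t^2}+\frac{(t^2-1)\ip\xi p^2}{nt^2\omega}.
\end{equation}
Suppose in addition that $\|\xi\|,\|p\|,\|x\|\le5L\sqrt n$. Then the following hold under $\QQ$.
\begin{enumerate}
\item[(a)] Let $\Sigma_\xi=I-(1-1/s)\hat\xi\hat\xi^*$ and $\Sigma_x=I-(1-1/t)\hat x\hat x^*$. Then $\sqrt nB$ has the law of $\Sigma_xH\Sigma_\xi+\hat x\ell^*$, where $H$ is a standard Gaussian matrix and $\ell=\ell_1p+\ell_2\hat\xi$ is independent of $H$. Here $|\ell_1|\le1$, and $|\ell_2|\le C\sqrt n$ with probability at least $1-2e^{-n/2}$.
\item[(b)] If $O\in\R^{n\times m}$ has orthonormal columns, then $(\E_\QQ\det(BO)^4)^{1/2}\le Cn^3m!/n^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\PP$, the four components in \eqref{blocks} are independent and standard Gaussian. Moreover,
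\[
\|p+B^*x\|^2+\|B\xi\|^2=(p_0+\sqrt{t^2-1}\,\zeta)^2+\|p_\perp+\sqrt{t^2-1}\,h_1\|^2+(s^2-1)(\zeta^2+\|h_2\|^2).
\]
Completing the squares gives \eqref{Z}. It also shows that under $\QQ$ the components remain independent, the law of $H_0$ is unchanged, and
\begin{equation}\label{tilted}
\zeta\sim N\Big(-\frac{\sqrt{t^2-1}\,p_0}{\omega},\frac1\omega\Big),\qquad
h_1\sim N\Big(-\frac{\sqrt{t^2-1}\,p_\perp}{t^2},\frac I{t^2}\Big),\qquad h_2\sim N\Big(0,\frac I{s^2}\Big).
\end{equation}
The corresponding components of $\Sigma_xH\Sigma_\xi$ are centered, with variances $(st)^{-2}\le1/\omega$, $t^{-2}$, and $s^{-2}$. Placing the means and the remaining variance of $\zeta$ in $\ell$ proves (a).

For (b), regard $u=(\zeta,h_1,h_2)$ as a point of $\R^N$, where $N=n+m-1$. The matrix $\sqrt nB-H_0$ is linear in $u$ and has rank at most two. So, for fixed $H_0$, $\det(BO)$ is a polynomial $Q(u)$ of degree at most two. Expanding $Q$ in Hermite polynomials and using the Cauchy--Schwarz inequality, we get
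\[
Q(u)^2\le\Big(1+\|u\|^2+\tfrac12\|uu^*-I\|_F^2\Big)\,\E_\PP[Q^2\mid H_0]\le(N+\|u\|^2)^2\,\E_\PP[Q^2\mid H_0].
\]
By \eqref{tilted} and Jensen's inequality, $\E_\QQ\det(BO)^4\le Cn^4\,\E_\PP\det(BO)^4$. Under $\PP$, $n^m\det(BO)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_m^2$. Its second moment is therefore $(m!)^2(m+1)(m+2)/2$, and (b) follows.
\end{proof}

For integers $1\le i,j\le L^2n+1$, define the \emph{cell}
\[
\cZ=\big\{(\xi,p,x):\ p\in\partial f(\xi),\ \xi\ne0,\ \|\xi\|^2\in[i-1,i],\ \|x\|^2\in[j-1,j],\ \|p\|\le5L\sqrt n\big\}.
\]
Associate with it
\[
\bar s^2=1+\frac in,\qquad\bar t^2=1+\frac jn,\qquad\lambda=\frac{\sqrt{mj}}{n\bar s\bar t}\in(0,1],\qquad\tilde f(\cdot)=\frac\lambda{\bar t}\,f(\cdot/\lambda),
\]
and let $\Pi$ be the proximal mapping of $\tilde f$. The graph of $\partial f$ is parametrized by $G\in\R^n$ through
\begin{equation}\label{minty}
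G=\lambda\xi+p/\bar t,\qquad X:=\Pi(G)=\lambda\xi,\qquad G-X=p/\bar t .
\end{equation}
On the cell, $\|X\|^2\le\lambda^2i\le m(1-\bar s^{-2})\le m(1-\frac1{3L^2})$.

The next proposition bounds the law of the parameter $G$ of a KKT triple by a polynomial multiple of the standard Gaussian law. Gaussian descriptions of solutions are familiar from asymptotic statistics \cite{BM,TOH}. We need this finite-dimensional form, which also controls the matrix.

\begin{proposition}\label{prop:KR}
Let $\mathcal E\subset\cZ\times\R^{m\times n}$ be a Borel set, and let $\psi\ge0$ be a Borel function. Suppose that $\QQ_{\xi,p,x}\{B:(\xi,p,x,B)\in\mathcal E\}\le\psi(G)$ for every triple in $\cZ$ with $x\ne0$. Then the probability that some KKT triple satisfies $(\xi,p,x,B)\in\mathcal E$ is at most
\begin{equation}\label{KR}
Cn^4\int_{\|\Pi(G)\|^2\le m(1-\frac1{3L^2})}\exp\Big(-\frac{(\ip G{\Pi(G)}-m)^2}{2m}\Big)\,\psi(G)^{1/2}\,\varphi_n(G)\,dG .
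\end{equation}
\end{proposition}
\begin{proof}
For fixed $B$, the mapping $\Psi(G,x)=(-p-B^*x,B\xi)$ is Lipschitz on $\R^{n+m}$, and the KKT triples correspond to the solutions of $\Psi(G,x)=(a,c)$. By the area formula \cite[Chapter 3]{EG} and Fubini's theorem, the probability in question is at most
\begin{equation}\label{area}
\int Z\ \E_\QQ\big[|\det\nabla\Psi|\,\mathbf 1_{\mathcal E}\big]\,dG\,dx .
\end{equation}
For almost every $G$, the matrix $P=\nabla\Pi(G)$ is symmetric, with eigenvalues $\pi_l\in[0,1]$ and orthonormal eigenvectors $o_l$. We have
\[
\nabla\Psi=\begin{bmatrix}-\bar t(I-P)&-B^*\\ \lambda^{-1}BP&0\end{bmatrix}.
\]
The column corresponding to $o_l$ is $(1-\pi_l)(-\bar to_l,0)+\pi_l(0,\lambda^{-1}Bo_l)$. Multilinearity gives
\[
|\det\nabla\Psi|\le\bar t^{\,n-m}\lambda^{-m}\sum_{|S|=m}\ \prod_{l\in S}\pi_l\prod_{l\notin S}(1-\pi_l)\ \det\big((Bo_l)_{l\in S}\big)^2 .
\]
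The weights sum to at most one. By the Cauchy--Schwarz and Minkowski inequalities and Lemma \ref{lem:tilt}(b), the expectation in \eqref{area} is at most $Cn^3\bar t^{\,n-m}\lambda^{-m}m!\,n^{-m}\psi(G)^{1/2}$.

On the cell, $s^2$ and $t^2$ differ from $\bar s^2$ and $\bar t^2$ by at most $1/n$. Replacing $(s,t)$ by $(\bar s,\bar t)$ in \eqref{Z} therefore changes $Z$ by a bounded factor. Denote the new values of $\omega$ and $\Theta$ by $\bar\omega$ and $\bar\Theta$. The variable $x$ ranges over a set of volume at most $(2\pi ej/m)^{m/2}$. Also $(\bar s\bar t\lambda)^2=mj/n^2$ and $m!\le e\sqrt m(m/e)^m$. Consequently \eqref{area} is at most
\[
Cn^4(2\pi)^{-n/2}\int e^{-(\bar\Theta+m)/2}\,\psi(G)^{1/2}\,dG ,
\]
where the integral is over the parameters of the triples in the cell.

Put $\chi=m-\lambda^2i=m\bar\omega/(\bar s\bar t)^2\in(0,m]$ and $Y=\ip X{G-X}$. Then $\bar\Theta=\|G-X\|^2+Y^2/\chi$, and $\|X\|^2$ differs from $m-\chi$ by at most one. Hence
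\[
\bar\Theta+m\ge\|G\|^2+\frac{(Y-\chi)^2}\chi-1\ge\|G\|^2+\frac{(\ip GX-m)^2}m-C ,
\]
which proves \eqref{KR}.
\end{proof}

\subsection{Stability under the tilted law}
Fix a cell, and put $d=\E\ip G{\Pi(G)}$ for a standard Gaussian $G$. Call the cell \emph{balanced} if
\begin{equation}\label{balanced}
|d-m|\le\tau^2n\qquad\text{and}\qquad\|\Pi\|_2^2\le m\Big(1-\frac1{6L^2}\Big).
\end{equation}
We shall see that only balanced cells contribute appreciably to \eqref{KR}. In such a cell, $\E\ip{\Pi(G)}{G-\Pi(G)}\ge\kappa n$. This is why no assumption on $f$ is needed. With the notation \eqref{def:vq}, Theorem \ref{thm:rigid} gives
\begin{equation}\label{Delta}
\Delta:=\E\ip{v_g}{q_g}\ge\kappa\tau^3n .
\end{equation}
In particular, a term of size $C\tau^4n$ is an arbitrarily small fraction of $\Delta$ once $\tau_1$ is small. We use this repeatedly.

\begin{lemma}\label{lem:typical}
For a balanced cell there is an event $\Omega$ in $(G,g)$ with $\PP(\Omega^c)\le Ce^{-\kappa\tau^4n}$ on which
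\begin{gather}
\|v_g\|^2\le\tau^2m-\tfrac{31}{32}\Delta,\qquad\ip{v_g}{q_g}\le2\Delta,\qquad\tau\ip g{v_g}\ge\tau^2m-\tfrac1{32}\Delta,\label{E1}\\
\|G\|\le2\sqrt n,\qquad\|X\|\ge\tfrac\theta4\sqrt n,\qquad|\ip{v_g}G|+|\ip{v_g}X|+|\ip gX|\le C\tau^2n.\label{E2}
\end{gather}
\end{lemma}
\begin{proof}
The pair $(G,G')$ is exchangeable, and $\E\ip{\Pi(G')}G=\gamma d$. Hence
\[
\E\ip{v_g}{G'-G}=2(1-\gamma)d=\tau^2m+O(\tau^4n),\qquad\E\|v_g\|^2=2(1-\gamma)d-\Delta,
\]
\[
\E\ip{v_g}G=-(1-\gamma)d,\qquad\E\ip{v_g}X=-\tfrac12\E\|v_g\|^2,\qquad\E\ip gX=0,\qquad\E\ip GX=d .
\]
The vectors $v_g$, $q_g$, and $G'-G$ have $L^2$ norms at most $2\tau\sqrt n$. The vectors $G$, $g$, and $X$ have $L^2$ norms at most $\sqrt n$.

Apply Lemma \ref{lem:tools}(a) with $b=\delta\tau^2\sqrt n$, where $\delta\in(0,1]$ is a constant chosen below. We may assume $b\ge1$, since otherwise the probability bound is trivial. Inner products within the first group then deviate from their means by at most $C\delta\tau^3n$. All other inner products deviate by at most $C\tau^2n$. This gives \eqref{E2}, where the bound on $\|X\|$ follows from $\ip GX\ge m/2$. Finally, $\tau g=G'-G+(1-\gamma)G$. So \eqref{E1} follows from \eqref{Delta} if $\delta$ and $\tau_1$ are small enough.
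\end{proof}

Call $(\xi,p,x,B)$ \emph{stable} if, for all $(\xi',p',x')$ with $p'\in\partial f(\xi')$,
\[
\big\|\big(p'-p+B^*(x'-x),\,B(\xi'-\xi)\big)\big\|\le\kappa_1\tau^2\sqrt n\quad\Longrightarrow\quad\|(\xi'-\xi,x'-x)\|\le C_1\tau\sqrt n .
\]
For a KKT triple, this is the property in Theorem \ref{thm:EB}. The unstable tuples form a $\sigma$-compact, hence Borel, set.

\begin{proposition}\label{prop:stable}
Let $(\xi,p,x)$ belong to a balanced cell, with $x\ne0$ and parameter $G$. Then
\[
\QQ\{B:(\xi,p,x,B)\text{ is unstable}\}\le4\,\PP(\Omega^c\mid G)+Ce^{-\kappa\tau^4n}.
\]
\end{proposition}
\begin{proof}
We may assume that $\PP(\Omega\mid G)>0$. Then $\|X\|\ge\theta\sqrt n/4$, so $\lambda=\|X\|/\|\xi\|\ge\kappa$. Use the representation in Lemma \ref{lem:tilt}(a), and condition on a value of $\ell$ with $|\ell_2|\le C\sqrt n$. By \eqref{minty} and \eqref{E2}, on $\Omega$ we have
\begin{equation}\label{E3}
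|\ip{v_g}{\hat\xi}|+|\ip g{\hat\xi}|\le C\tau^2\sqrt n,\qquad|\ip\ell{v_g}|\le C\tau^2n .
\end{equation}
Let $h\in\R^m$ be an independent standard Gaussian vector. With probability at least $1-Ce^{-\kappa\tau^4n}$,
\begin{equation}\label{E4}
\big|\|h\|^2-m\big|\le C\tau^2n,\qquad|\ip h{\hat x}|\le\tau^2\sqrt n .
\end{equation}

Define the closed convex function $D(v)=\tilde f(X+v)-\tilde f(X)-\ip{G-X}v$. Then $D\ge0=D(0)$ and $q_g\in\partial D(v_g)$. The subgradient inequality gives
\begin{equation}\label{subgrad}
\ip qu\le D(u)+\ip qv\quad\forall u,\qquad D(v)\le\ip qv,\qquad\text{whenever }q\in\partial D(v).
\end{equation}

\emph{Step 1: the primal estimate.} Let $R=20\tau\sqrt m$ and $S_1=\{v:\|\Sigma_\xi v\|=R,\ D(v)\le\Delta\}$. We claim that
\begin{equation}\label{P1}
\|Bv\|\ge\Delta/(\tau\sqrt n)\qquad\forall v\in S_1,
\end{equation}
except with probability $2\,\PP(\Omega^c\mid G)+Ce^{-\kappa\tau^4n}$. We may assume that the compact set $S_1$ is nonempty.

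Projection onto $\hat x^\perp$ shows that $\sqrt n\|Bv\|\ge\|H'\Sigma_\xi v\|$ for an $(m-1)\times n$ standard Gaussian matrix $H'$. Let $h'$ be the projection of $h$ onto $\hat x^\perp$. By Lemma \ref{lem:tools}(b), it suffices to show that $\Omega$ and \eqref{E4} imply
\begin{equation}\label{P2}
R\|h'\|-\max_{v\in S_1}\ip g{\Sigma_\xi v}>\Delta/\tau .
\end{equation}
We bound the maximum by a subgradient certificate, as in \cite{CRPW}. Write $\tau\Sigma_\xi g=W+q_g$, where
\[
W=v_g+(1-\gamma)G-\tau(1-1/s)\ip g{\hat\xi}\hat\xi .
\]
By \eqref{E2} and \eqref{E3}, $\Sigma_\xi^{-1}W=v_g+(1-\gamma)G+b\hat\xi$ with $|b|\le C\tau^2\sqrt n$. Expanding the square and using \eqref{E1}--\eqref{E3}, we get
\[
\|\Sigma_\xi^{-1}W\|^2\le\|v_g\|^2+C\tau^4n\le\tau^2m-\tfrac34\Delta .
\]
For $v\in S_1$, \eqref{subgrad} gives $\ip{q_g}v\le3\Delta$. Also, \eqref{E4} gives $\tau^2\|h'\|^2\ge\tau^2m-\Delta/4$. Thus $\tau$ times the left side of \eqref{P2} is at least
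\[
R\Big(\sqrt{\tau^2m-\tfrac14\Delta}-\sqrt{\tau^2m-\tfrac34\Delta}\Big)-3\Delta\ge\frac{R\Delta}{4\tau\sqrt m}-3\Delta=2\Delta .
\]
This proves the claim.

Now let $v$ be arbitrary, and put $N=\|\Sigma_\xi v\|/R$. If $N\ge\max\{1,D(v)/\Delta\}$, then $v/N\in S_1$ by convexity. Hence \eqref{P1} implies
\begin{equation}\label{P3}
\|v\|\le C\tau\sqrt n\Big(1+\frac{D(v)+\tau\sqrt n\|Bv\|}\Delta\Big)\qquad\forall v\in\R^n .
\end{equation}

\emph{Step 2: the dual estimate.} Let $S_2=\{v:\|v\|\le\tau\sqrt m,\ D(v)\le2\Delta\}$. We claim that
\begin{equation}\label{D1}
\max_{v\in S_2}\ip{B^*x''}v\ge\frac{\Delta\|x''\|}{8t\tau\sqrt n}\qquad\forall x''\in\R^m,
\end{equation}
with the same exceptional probability as in Step 1. For $u=\Sigma_xx''$ we have $\|u\|\ge\|x''\|/t$ and
\[
\sqrt n\ip{B^*x''}v=\ip u{H\Sigma_\xi v}+t\ip u{\hat x}\ip\ell v .
\]
Apply Lemma \ref{lem:tools}(b), minimizing over unit vectors $u$ and maximizing over $\Sigma_\xi S_2$. On $\Omega$ we have $v_g\in S_2$. Choosing $v=v_g$ shows that the comparison value is at least
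\[
\ip g{\Sigma_\xi v_g}-\big\|\,\|\Sigma_\xi v_g\|\,h+t\ip\ell{v_g}\hat x\,\big\| .
\]
By \eqref{E1} and \eqref{E3}, the first term is at least $\tau m-\Delta/(16\tau)$. By \eqref{E1}, \eqref{E3}, and \eqref{E4}, the square of the second term is at most
\[
m\big(\tau^2m-\tfrac{31}{32}\Delta\big)+C\tau^4n^2\le\tau^2m^2-\tfrac12m\Delta .
\]
So the second term is at most $\tau m-\Delta/(4\tau)$. The comparison value therefore exceeds $\Delta/(8\tau)$, which proves the claim.

\emph{Step 3: stability.} Assume \eqref{P3} and \eqref{D1}. Given $(\xi',p',x')$ with $p'\in\partial f(\xi')$, put
\[
r_1=p'-p+B^*(x'-x),\quad r_2=B(\xi'-\xi),\quad r=\|(r_1,r_2)\|,\quad E=\|(\xi'-\xi,x'-x)\| .
\]
The vectors $v=\lambda(\xi'-\xi)$ and $q=(p'-p)/\bar t$ satisfy $q\in\partial D(v)$, and
\[
D(v)\le\ip qv\le\ip{p'-p}{\xi'-\xi}=\ip{r_1}{\xi'-\xi}-\ip{r_2}{x'-x}\le rE .
\]
Since $B^*(x-x')=\bar tq-r_1$, \eqref{subgrad} bounds the left side of \eqref{D1} at $x''=x-x'$ by $\bar t(2\Delta+rE)+\tau\sqrt n\,r$. Combining this with \eqref{P3}, $\lambda\ge\kappa$, and \eqref{Delta}, we obtain
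\[
E\le C\tau\sqrt n\Big(1+\frac{rE+\tau\sqrt n\,r}\Delta\Big)\le C\Big(\tau\sqrt n+\frac{rE}{\tau^2\sqrt n}+\frac r\tau\Big).
\]
If $r\le\kappa_1\tau^2\sqrt n$ with $\kappa_1$ small, the term containing $E$ on the right is at most $E/2$. Hence $E\le C_1\tau\sqrt n$.
\end{proof}

\subsection{The error bound}
\begin{proof}[Proof of Theorem \ref{thm:EB}]
With probability at least $1-2e^{-n/2}$, we have $\|B\|\le3$, $\|a\|\le2\sqrt n$, and $c\ne0$. Every KKT triple with $\|(\xi,x)\|\le L\sqrt n$ then lies in one of at most $Cn^2$ cells. In each cell, apply Proposition \ref{prop:KR} to the set of unstable tuples. It suffices to bound the integral in \eqref{KR} by $Ce^{-\kappa\tau^4n}$.

For a balanced cell, take for $\psi$ the bound in Proposition \ref{prop:stable}. By Lemma \ref{lem:typical}, the integral is at most $(\E\psi(G))^{1/2}\le Ce^{-\kappa\tau^4n}$.

For any other cell, take $\psi=1$. Suppose that the second condition in \eqref{balanced} fails. On the domain of integration, $\|\Pi(G)\|$ is then smaller than $\|\Pi\|_2$ by at least $\kappa\sqrt n$. By Lemma \ref{lem:tools}(a), that domain has Gaussian measure at most $Ce^{-\kappa n}$.

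Suppose instead that only the first condition fails. By Lemma \ref{lem:tools}(a), $|\ip G{\Pi(G)}-d|\le\tau^2n/2$ outside a set of Gaussian measure $Ce^{-\kappa\tau^4n}$. Where this inequality holds, $|\ip G{\Pi(G)}-m|\ge\tau^2n/2$, so the exponential factor in \eqref{KR} is at most $e^{-\tau^4n/8}$.
\end{proof}

\begin{corollary}\label{cor:EB}
There are $\eta_0,C>0$, depending only on $(\theta,L)$, such that the following holds with probability at least $1-Cn^{-10}$. For every KKT point $w^*$ with $\|w^*\|\le L\sqrt n$ and every $w$ with $\eta(w)\le\eta_0$,
\begin{equation}\label{EB}
\|w-w^*\|\le C\sqrt n\,\big(\sqrt{\eta(w)}+\varepsilon_n\big).
\end{equation}
\end{corollary}
\begin{proof}
Choose $K$ so that the failure probability in Theorem \ref{thm:EB} is at most $Cn^{-11}$ for $\tau\ge K\varepsilon_n$. If $K\varepsilon_n>\tau_1$, then $n$ is bounded, and the statement is trivial for large $C$. Otherwise, take a union bound over the $O(\log n)$ values $\tau=2^{-l}\tau_1\ge K\varepsilon_n$, and put $\eta_0=\kappa_1\tau_1^2$. Given $w$, use the smallest of these values with $\kappa_1\tau^2\ge\eta(w)$. It is at most $2\max\{\sqrt{\eta(w)/\kappa_1},K\varepsilon_n\}$.
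\end{proof}

\section{The convergence rate of the accelerated pADMM}\label{sec:padmm}
We recall the equivalence proved in \cite[Propositions 2.3 and 3.2]{SYZZ}. Let
\[
\cM=\begin{bmatrix}\sigma B_1^*B_1+\cT_1&0&B_1^*\\0&\cT_2&0\\B_1&0&\sigma^{-1}I\end{bmatrix}\succeq0 .
\]
Steps 1--4 of Algorithm \ref{alg} define a mapping $\cF:w^k\mapsto\hat w^{k+1}$. It is nonexpansive in $\|\cdot\|_\cM$ and fixes every KKT point. Moreover, $\cM(w^k-\bar w^k)\in\cT\bar w^k$. Thus Algorithm \ref{alg} is an instance of \eqref{fkm} with $r^k=\rho(w^k-\bar w^k)$, and
\begin{equation}\label{link}
\sqrt n\,\eta(\bar w^k)\le\rho^{-1}\|\cM\|^{1/2}\|r^k\|_\cM .
\end{equation}
Write $F(\xi)=f(\xi)+\ip a\xi$ for the objective. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Fix $L\ge1$, $\sigma>0$, $\rho\in(0,2]$, and $\alpha>4$. There is a constant $C$, depending only on $(\theta,L,\sigma,\rho,\alpha)$, such that the following holds with probability at least $1-Cn^{-10}$.

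If \eqref{primal} has a KKT point $w^*=(\xi^*,x^*)$ with $\|w^*\|\le L\sqrt n$, then every run of Algorithm \ref{alg} with $\|w^0\|\le L\sqrt n$ and $\|\cT_1\|,\|\cT_2\|\le L$ satisfies
\begin{equation}\label{main1}
\eta(\bar w^k)\le C\Big(\frac1{(k+1)^2}+\frac{\varepsilon_n}{k+1}\Big)\qquad\forall k\ge0 .
\end{equation}
Moreover, for all $k\ge C$,
\begin{equation}\label{main2}
\frac{|F(\bar\xi^k)-F(\xi^*)|}n\le C\Big(\frac1{k^2}+\frac{\varepsilon_n}k\Big),\qquad
\frac{\|\bar w^k-w^*\|}{\sqrt n}\le C\Big(\frac1k+\varepsilon_n\Big).
\end{equation}
\end{theorem}
\begin{proof}
We work on the event that $\|B\|\le3$ and the conclusion of Corollary \ref{cor:EB} holds. Then $\|\cM\|\le C$. By Lemma \ref{lem:anchor}, $\|w^k-w^*\|_\cM\le C\sqrt n$, so $e_k:=\|r^k\|_\cM/\sqrt n\le C$. We claim that
\begin{equation}\label{hyp}
\|w^k-w^*\|_\cM\le C\sqrt n\,(\sqrt{e_k}+\varepsilon_n)\qquad\forall k\ge0 .
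\end{equation}
If $\eta(\bar w^k)>\eta_0$, then \eqref{link} bounds $e_k$ below by a positive constant, and \eqref{hyp} follows. Otherwise, \eqref{hyp} follows from \eqref{EB}, \eqref{link}, and
\[
\|w^k-w^*\|_\cM\le\rho^{-1}\|r^k\|_\cM+\|\cM\|^{1/2}\|\bar w^k-w^*\| .
\]
Thus Theorem \ref{thm:fkm} applies with $K=C^2\sqrt n$ and $\delta=C\sqrt n\,\varepsilon_n$. Together with \eqref{link}, it gives \eqref{main1}.

For $k$ larger than a constant, \eqref{main1} gives $\eta(\bar w^k)\le\eta_0$. The distance bound in \eqref{main2} then follows from \eqref{EB}. Finally, let $(r_1,r_2)$ be the element of least norm in $\cT\bar w^k$. The subgradient inequalities at $\xi^*$ and $\bar\xi^k$ give
\[
-\|x^*\|\|r_2\|\le F(\bar\xi^k)-F(\xi^*)\le\|r_1\|\|\bar\xi^k-\xi^*\|+\|\bar x^k\|\|r_2\| .
\]
Hence $|F(\bar\xi^k)-F(\xi^*)|\le Cn\,\eta(\bar w^k)$, which completes the proof.
\end{proof}

\begin{remark}
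The operators $\cT_i$ may depend on $B$. For $L\ge9\sigma$, the theorem covers the linearized choice $\cT_i=\sigma(9I-B_i^*B_i)$, which needs only matrix-vector products and the proximal mappings of $f_1$ and $f_2$. The proximal KKT residual used in \cite{SYZZ} has norm at most $\dist(0,\cT w)$, so \eqref{main1} bounds it as well. By translating and rescaling, the theorem also covers $a=a_0+\delta_1a'$ and $c=B\xi_0+\delta_2c'$. Here $a',c'$ are standard Gaussian, $\delta_1,\delta_2>0$ are fixed, and $a_0,\xi_0$ are deterministic with $\|\xi_0\|\le L\sqrt n$. The constant then depends also on $\delta_1$ and $\delta_2$.
\end{remark}

\begin{remark}
The condition $\|w^*\|\le L\sqrt n$ is the scaling under which the $O(1/k)$ bound of \cite{SYZZ} is itself dimension-free. It holds with high probability for broad classes of problems. For example, let $m\le n/2$, let $\operatorname{dom}f\subset\{\|\xi\|\le L_0\sqrt n\}$, and let $f-\inf f\le L_0n$ on $[-50,50]^n$. Since $\sqrt{2/\pi}-\sqrt{1/2}>0.09$, Lemma \ref{lem:tools}(b) gives $\|B^*x\|_1\ge0.08\sqrt n\|x\|$ for all $x$, except with exponentially small probability. The set $B[-50,50]^n$ then contains the ball of radius $4\sqrt n$ about the origin. If also $\|a\|,\|c\|\le2\sqrt n$, a KKT point exists. Evaluating the Lagrangian at a point of the cube with $B\xi-c=-\sqrt n\,x^*/\|x^*\|$ shows that $\|x^*\|\le5L_0\sqrt n$, so one may take $L=6L_0$. This class contains box-constrained linear and convex quadratic programs, with or without an $\ell_1$ term.
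\end{remark}

\section{Conclusion}\label{sec:concl}
For Gaussian linear data, the accelerated pADMM with $\alpha>4$ reaches relative KKT residual $\varepsilon\ge\sqrt{\log n/n}$ in $O(\varepsilon^{-1/2})$ iterations. The bound is uniform over the dimension and over all convex objectives for which the solution has norm at most $L\sqrt n$. It comes from a H\"older error bound shared by all these problems, whose exponent is determined by the rigidity of proximal mappings.

Several questions remain. The term $k^{-2}$ governs \eqref{main1} for $k\le(n/\log n)^{1/4}$. We do not know whether the term $\varepsilon_n/k$, which comes from the concentration estimates, can be removed. The exponent in Theorem \ref{thm:rigid} is sharp, but we have proved no matching lower bound for algorithms in this model, and we have not optimized the constants. Finally, the proof relies on Gaussian identities, and an extension to sparse or structured matrices would need other tools.

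\end{document}
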